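# Approximate convexity of locally Lipschitz functions: a proof by one minimization

Claude

*Autonomous unpublished manuscript*

**Abstract** A theorem of Daniilidis and Georgiev states that a locally Lipschitz function on a Banach space is approximately convex at a point exactly when its Clarke subdifferential is submonotone there. We prove it by minimizing one function over one segment, with no mean value theorem and no subdifferential calculus. The same lines prove the directional version. Combined with a Riemann sum argument, they also give a short proof of the accompanying integration theorem: an operator with nonempty values on an open set is maximal cyclically submonotone exactly when it is the Clarke subdifferential of a locally Lipschitz, directionally approximately convex function. An example shows that the assumption of nonempty values cannot be dropped.

## 1 Introduction

Let $U$ be a nonempty open subset of a real Banach space $X$. An operator $T:U\rightrightarrows X^*$ is *submonotone* at $x_0\in U$ if, for each $\varepsilon>0$, there is a ball centered at $x_0$ on which

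$$\langle x^*-y^*,x-y\rangle\ge-\varepsilon\|x-y\|\qquad\big(x^*\in T(x),\ y^*\in T(y)\big).\tag{$M_\varepsilon$}$$

The notion comes from Spingarn [15], who called it strict submonotonicity and used it to describe the lower-$C^1$ functions on $\mathbb R^n$. Its counterpart for functions is due to Ngai, Luc and Théra [12].

**Definition 1** *A function $f:U\to\mathbb R$ is approximately convex at $x_0\in U$ if, for each $\varepsilon>0$, there is a ball centered at $x_0$ on which*

$$f(tx+(1-t)y)\le tf(x)+(1-t)f(y)+\varepsilon t(1-t)\|x-y\|\qquad(0<t<1).\tag{$C_\varepsilon$}$$

The main theorem of Daniilidis and Georgiev [3, Theorem 2] says that, for locally Lipschitz $f$, this property is equivalent to submonotonicity of the Clarke subdifferential $\partial f$ at $x_0$. Their proof is short, but it quotes [11, Proposition 4.3] in one direction and applies Lebourg's mean value theorem [10] twice in the other. The usual proof of Lebourg's theorem in turn needs calculus rules for $\partial f$. Extensions to lower semicontinuous functions appear in [13] and [5], the latter by way of a three-point approximate mean value inequality. We consider only locally Lipschitz functions.

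In Section 2 we prove the theorem using a single fact about $\partial f$, the Hahn–Banach formula (1). The step that replaces the mean value theorem is this: if $\partial f$ satisfies $(M_\varepsilon)$ and $x^*\in\partial f(x)$, then $f-x^*+2\varepsilon\|\cdot-x\|$ can attain its minimum over a segment $[x,y]$ only at $x$.

The saving is larger for the second characterization in [3], which concerns directional approximate convexity and cyclic submonotonicity. In [3] it requires a separate lemma and a second mean value argument. It also requires the integration theorem of Daniilidis, Georgiev and Penot [4], whose finite dimensional case was announced by Janin [8]. Section 3 proves the whole characterization, including the integration theorem for operators with nonempty values. The minimization gives maximality as well, and cyclic submonotonicity itself makes the Riemann sums of any selection a Cauchy sequence. The only further tool is the uniform boundedness principle. We do not revisit the genericity result of [3] for Asplund spaces.

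The theorems are those of [3] and [4], and the methods have precedents. Steps 1–3 in Section 2 are standard computations; compare [3] and [11]. Step 4 is an $\varepsilon$-version of the Minty-type test of Jules and Lassonde [9]. Ivanov and Zlateva [7] prove that test by minimizing a function penalized at the base point, and use it to pass from monotonicity to convexity. Potentials are obtained from line integrals by Romano, Rosati, Marotti de Sciarra and Bisegna [14] for monotone operators, and by Borwein, Moors and Shao [1] for Clarke subdifferentials. Our local boundedness argument is the classical one for monotone operators; for submonotone operators see Georgiev [6].

## 2 The characterization of approximate convexity

We write $B(x,\delta)$ for the open ball and $S_X$ for the unit sphere. Balls on which an inequality is required are always taken inside $U$. For a locally Lipschitz function $f:U\to\mathbb R$, set

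$$f^\circ(x;u)=\limsup_{x'\to x,\ t\downarrow0}\frac{f(x'+tu)-f(x')}{t},$$

$$\partial f(x)=\{x^*\in X^*:\langle x^*,u\rangle\le f^\circ(x;u)\text{ for all }u\in X\}.$$

The function $f^\circ(x;\cdot)$ is continuous and sublinear, so the Hahn–Banach theorem gives ([2, Proposition 2.1.2])

$$\partial f(x)\ne\emptyset,\qquad f^\circ(x;u)=\max_{x^*\in\partial f(x)}\langle x^*,u\rangle.\tag{1}$$

**Theorem 2** ([3, Theorem 2]) *For a locally Lipschitz function $f:U\to\mathbb R$ and a point $x_0\in U$, the following conditions are equivalent.*

*(i) $f$ is approximately convex at $x_0$.*

*(ii) For each $\varepsilon>0$ there is $\delta>0$ such that all $x,y\in B(x_0,\delta)$ and $x^*\in\partial f(x)$ satisfy*

$$f(y)-f(x)\ge\langle x^*,y-x\rangle-\varepsilon\|y-x\|.\tag{$S_\varepsilon$}$$

*(iii) $\partial f$ is submonotone at $x_0$.*

In [3], condition (ii) carries the extra restriction $\|y-x\|<\delta$. Halving $\delta$ removes it.

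**Proof.** Fix an open ball $B\subset U$ and $\varepsilon>0$. We prove four implications between the inequalities, each understood to hold throughout $B$, with $T=\partial f$. Since $\varepsilon$ is arbitrary, they give the theorem. Let $x,y\in B$ be distinct and let $x^*\in\partial f(x)$.

*Step 1: $(C_\varepsilon)\Rightarrow(S_\varepsilon)$.* Put $u=y-x$. For $x'$ near $x$, the points $x'$ and $x'+u$ lie in $B$, and $(C_\varepsilon)$ gives

$$\frac{f(x'+tu)-f(x')}{t}\le f(x'+u)-f(x')+\varepsilon\|u\|\qquad(0<t<1).$$

Hence $\langle x^*,u\rangle\le f^\circ(x;u)\le f(y)-f(x)+\varepsilon\|u\|$.

*Step 2: $(S_\varepsilon)\Rightarrow(C_{2\varepsilon})$.* Put $z=tx+(1-t)y$ and pick $z^*\in\partial f(z)$. Add $(S_\varepsilon)$ for the pairs $(z,x)$ and $(z,y)$, with weights $t$ and $1-t$. The terms in $z^*$ cancel, leaving

$$tf(x)+(1-t)f(y)-f(z)\ge-2\varepsilon t(1-t)\|x-y\|.$$

*Step 3: $(S_\varepsilon)\Rightarrow(M_{2\varepsilon})$.* Add $(S_\varepsilon)$ for the pairs $(x,y)$ and $(y,x)$.

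*Step 4: $(M_\varepsilon)\Rightarrow(S_{2\varepsilon})$.* Let $z$ minimize the continuous function

$$g(w)=f(w)-\langle x^*,w\rangle+2\varepsilon\|w-x\|$$

over the segment $[x,y]$. Suppose that $v=x-z\neq0$. For $0<t<1$, the inequality $g(z+tv)\ge g(z)$ reads

$$\frac{f(z+tv)-f(z)}{t}\ge\langle x^*,v\rangle+2\varepsilon\|v\|.$$

By (1), some $z^*\in\partial f(z)$ satisfies $\langle z^*,v\rangle\ge\langle x^*,v\rangle+2\varepsilon\|v\|$. This says that $\langle x^*-z^*,x-z\rangle\le-2\varepsilon\|x-z\|$, contrary to $(M_\varepsilon)$. Therefore $z=x$, and $g(y)\ge g(x)$ is $(S_{2\varepsilon})$. $\square$

Spingarn [15] proved that a locally Lipschitz function on an open subset of $\mathbb R^n$ is lower-$C^1$ exactly when its Clarke subdifferential is submonotone at every point. As in [3], his theorem and Theorem 2 give the next statement, which is not used below.

**Corollary 3** *A locally Lipschitz function on an open subset of $\mathbb R^n$ is lower-$C^1$ exactly when it is approximately convex at every point.*

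## 3 The directional case and integration of cyclically submonotone operators

The *direction* of a vector $u\ne0$ is $u/\|u\|$. The first two notions below come from [3] and [6]. The third gives a name to condition (ii) of [3, Theorem 13].

**Definition 4** *Let $f:U\to\mathbb R$ and $T:U\rightrightarrows X^*$. A family of inequalities indexed by $\varepsilon$ holds directionally if, for all $x_0\in U$, $e\in S_X$ and $\varepsilon>0$, there is $\delta>0$ such that the inequality holds for all distinct $x,y\in B(x_0,\delta)$ for which the direction of $y-x$ lies in $B(e,\delta)$. We say that*

- *$f$ is directionally approximately convex if $(C_\varepsilon)$ holds directionally;*
- *$T$ is directionally submonotone if $(M_\varepsilon)$ holds directionally;*
- *$T$ supports $f$ if $(S_\varepsilon)$, for all $x^*\in T(x)$, holds directionally.*

The proof of Theorem 2 already contains the relations between these notions.

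**Lemma 5** *Let $f:U\to\mathbb R$ be locally Lipschitz and let $T:U\rightrightarrows X^*$ have nonempty values.*

*(a) If $f$ is directionally approximately convex, then $\partial f$ supports $f$.*

*(b) If $T$ supports $f$, then $f$ is directionally approximately convex, $T$ is directionally submonotone, and $T\subset\partial f$.*

*(c) If $T$ is directionally submonotone and $\partial f\subset T$, then $T$ supports $f$.*

**Proof.** Taking the smaller of the two values of $\delta$ for $e$ and $-e$, we may allow directions in $B(e,\delta)\cup B(-e,\delta)$ in Definition 4. Each of Steps 1–4 applies its hypothesis only to pairs of points of the ball whose difference is a nonzero multiple of $y-x$. So all four steps remain valid under this restriction on directions.

Step 1 gives (a). Steps 2 and 3 use no property of $\partial f$ except that its values are nonempty, so they give the first two claims of (b). If $x^*\in T(x)$ and $e\in S_X$, then $(S_\varepsilon)$ for the pairs $(x,x+te)$ with small $t>0$ yields $f^\circ(x;e)\ge\langle x^*,e\rangle-\varepsilon$. Hence $T\subset\partial f$. Finally, Step 4 works for any $x^*\in T(x)$, because the functional $z^*$ it produces lies in $\partial f(z)\subset T(z)$. This gives (c). $\square$

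We turn to the cyclic notion of [4]. A *closed polygonal path* in $U$ is a list $w_1,\dots,w_m=w_1$, with $m>1$ and consecutive points distinct, such that $P=\bigcup_h[w_h,w_{h+1}]$ lies in $U$. Let $e_h$ be the direction of $w_{h+1}-w_h$.

**Definition 6** *A $\delta$-subdivision of this path is a list $x_1,\dots,x_N=x_1$ in $U$ such that*

- *$\operatorname{dist}(x_i,P)<\delta$ and $0<\|x_{i+1}-x_i\|<\delta$ for all $i<N$;*
- *for some indices $1=k_1<\dots<k_m=N$, the direction of $x_{i+1}-x_i$ lies in $B(e_h,\delta)$ whenever $k_h\le i<k_{h+1}$.*

*An operator $T:U\rightrightarrows X^*$ is cyclically submonotone if, for each closed polygonal path in $U$ and each $\varepsilon>0$, there is $\delta>0$ such that*

$$\sum_{i<N}\langle x_i^*,x_{i+1}-x_i\rangle\le\varepsilon\sum_{i<N}\|x_{i+1}-x_i\|\tag{2}$$

*for every $\delta$-subdivision and every choice of $x_i^*\in T(x_i)$. It is maximal cyclically submonotone if, in addition, it has no proper cyclically submonotone extension on $U$.*

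**Lemma 7** *Let $T:U\rightrightarrows X^*$.*

*(a) If $T$ is cyclically submonotone, then it is directionally submonotone.*

*(b) Suppose that $T$ supports a function $f$. For each closed polygonal path in $U$ and each $\varepsilon>0$, there is $\delta>0$ such that every step of every $\delta$-subdivision satisfies*

$$\langle x_i^*,x_{i+1}-x_i\rangle\le f(x_{i+1})-f(x_i)+\varepsilon\|x_{i+1}-x_i\|\qquad\big(x_i^*\in T(x_i)\big).\tag{3}$$

*In particular, $T$ is cyclically submonotone.*

**Proof.** (a) Given $x_0$, $e$ and $\varepsilon$, choose $r>0$ with $[x_0,x_0+re]\subset U$. Take $\delta$ from Definition 6 for the path $x_0,x_0+re,x_0$ and for $\varepsilon/2$, small enough that $B(x_0,\delta)\subset U$. If $x,y\in B(x_0,\delta/2)$ and the direction of $y-x$ lies in $B(e,\delta)$, then $x,y,x$ is a $\delta$-subdivision. For this subdivision, (2) is $(M_\varepsilon)$.

(b) For each $p\in P$, take $\delta_p$ from Definition 4 that works at $p$ for $\varepsilon$ and for all the directions $e_h$. Cover $P$ by finitely many balls $B(p,\delta_p/3)$, and let $\delta$ be the least of their radii. Any two consecutive points of a $\delta$-subdivision lie in one of the corresponding balls $B(p,\delta_p)$, so (3) holds. Summing (3) gives (2). $\square$

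**Theorem 8** ([3, Theorem 13]) *For a locally Lipschitz function $f:U\to\mathbb R$, the following conditions are equivalent.*

*(i) $f$ is directionally approximately convex.*

*(ii) $\partial f$ supports $f$.*

*(iii) $\partial f$ is directionally submonotone.*

*(iv) $\partial f$ is maximal cyclically submonotone.*

**Proof.** Lemma 5 with $T=\partial f$ shows that (i), (ii) and (iii) are equivalent, and Lemma 7(a) gives (iv)$\Rightarrow$(iii).

Assume (ii). Then $\partial f$ is cyclically submonotone by Lemma 7(b). A cyclically submonotone extension $T$ of $\partial f$ is directionally submonotone by Lemma 7(a). It therefore supports $f$ by Lemma 5(c), and is contained in $\partial f$ by Lemma 5(b). This proves (iv). $\square$

It remains to recover the function when only the operator is given.

**Theorem 9** ([4]; see [3, Theorems 12 and 13]) *Let $T:U\rightrightarrows X^*$ have nonempty values. Then $T$ is maximal cyclically submonotone exactly when $T=\partial f$ for a locally Lipschitz, directionally approximately convex function $f:U\to\mathbb R$. In that case, if $U$ is connected, every locally Lipschitz function $g$ with $\partial g=T$ differs from $f$ by a constant.*

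**Proof.** Theorem 8 gives one implication. Conversely, let $T$ be maximal cyclically submonotone. By Lemma 7(a), it is directionally submonotone. Choose any selection $\sigma(x)\in T(x)$.

*Construction of $f$.* For $[a,b]\subset U$, put

$$R_n(a,b)=\frac1n\sum_{k=0}^{n-1}\Big\langle\sigma\big(a+\tfrac kn(b-a)\big),\,b-a\Big\rangle.$$

Reversing the segment changes the sign and one end term, so

$$R_n(a,b)+R_n(b,a)=\tfrac1n\langle\sigma(a)-\sigma(b),b-a\rangle\longrightarrow0.\tag{4}$$

Cutting the $h$-th edge of a closed polygonal path into $n_h$ equal parts gives a $\delta$-subdivision once all the $n_h$ are large. Hence (2) yields

$$\limsup_{\min_h n_h\to\infty}\ \sum_{h<m}R_{n_h}(w_h,w_{h+1})\le0.\tag{5}$$

For the path $a,b,a$, relations (4) and (5) give

$$\limsup_{n,p\to\infty}\big(R_n(a,b)-R_p(a,b)\big)\le0.$$

Thus $R_n(a,b)$ is a Cauchy sequence. Call its limit $I(a,b)$.

By (4), $I(b,a)=-I(a,b)$. By (5), applied to a closed path and to its reverse, the sum of $I$ over the edges of any closed polygonal path is zero. Fix a base point in each component of $U$, and let $f(x)$ be the sum of $I$ along any polygonal path in $U$ from the base point to $x$. Then $f$ is well defined, and

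$$f(b)-f(a)=\lim_{n\to\infty}R_n(a,b)\qquad\text{whenever }[a,b]\subset U.\tag{6}$$

*The operator $T$ supports $f$.* Given $x_0$, $e$ and $\varepsilon$, take $\delta$ from directional submonotonicity. Let $x,y$ be as in Definition 4 and let $x^*\in T(x)$. For $z=x+\frac kn(y-x)$ with $1\le k\le n$, inequality $(M_\varepsilon)$ for the pair $(x,z)$ gives

$$\langle\sigma(z),y-x\rangle\ge\langle x^*,y-x\rangle-\varepsilon\|y-x\|.$$

The average of the left-hand sides over $k$ is $-R_n(y,x)$, which tends to $f(y)-f(x)$. This proves $(S_\varepsilon)$.

*The function $f$ is locally Lipschitz.* By (6), it suffices to show that $\sigma$ is locally bounded. Let $x_n\to x_0\in U$, and put $x_n^*=\sigma(x_n)$ and $c_n=1+\|x_n^*\|\,\|x_n-x_0\|$. Given $e\in S_X$, take $\delta$ from directional submonotonicity at $x_0$ with $\varepsilon=1$, and put $y=x_0+\frac\delta2e$. For large $n$, inequality $(M_1)$ applies to the pair $(x_n,y)$, and so

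$$\tfrac\delta2\langle x_n^*,e\rangle=\langle x_n^*,y-x_n\rangle+\langle x_n^*,x_n-x_0\rangle\le(\|\sigma(y)\|+1)\|y-x_n\|+c_n.$$

Hence $\langle x_n^*/c_n,e\rangle$ is bounded above for every $e\in S_X$. The uniform boundedness principle gives a constant $L$ with

$$\|x_n^*\|\le Lc_n=L+L\|x_n^*\|\,\|x_n-x_0\|.$$

Thus $\|x_n^*\|\le2L$ for large $n$. Since the sequence $x_n\to x_0$ was arbitrary, $\sigma$ is bounded near $x_0$.

*Conclusion.* By Lemma 5(b), $f$ is directionally approximately convex and $T\subset\partial f$. By Theorem 8, $\partial f$ is cyclically submonotone. Maximality of $T$ gives $T=\partial f$.

*Uniqueness.* Let $g$ be locally Lipschitz with $\partial g=T$. By Theorem 8, $T$ supports $g$. For a segment $[a,b]\subset U$ with $a\neq b$, sum (3) for $g$ along the first edge of the path $a,b,a$. For each $\varepsilon>0$ and all large $n$, this gives

$$R_n(a,b)\le g(b)-g(a)+\varepsilon\|b-a\|.$$

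By (6), $f(b)-f(a)\le g(b)-g(a)$. Exchanging $a$ and $b$ gives equality. So $f-g$ is locally constant, and it is constant if $U$ is connected. $\square$

**Example 10** The statement in [3, Theorem 12(iii)] does not mention the domain of $T$. It must be read with $T(x)\neq\emptyset$ on $U$, as in Theorem 9, because it is false otherwise.

Indeed, let $U=X=\ell^2$, with coordinates $x(j)$. Define $(Ax)(j)=j\,x(j)$ on the proper subspace $D$ where this sequence is square summable, and give $A$ empty values outside $D$. By (1), $A$ is not the Clarke subdifferential of a locally Lipschitz function on $X$. It is cyclically submonotone, since

$$\langle Ax,y-x\rangle\le\tfrac12\langle Ay,y\rangle-\tfrac12\langle Ax,x\rangle\qquad(x,y\in D).$$

To see that it is maximal, let $T\supset A$ be cyclically submonotone and let $x^*\in T(x)$. Fix $j$, a sign $s=\pm1$ and $\varepsilon>0$. Let $e$ be $s$ times the $j$-th basis vector, and put $y_n=P_nx+te\in D$, where $P_n$ retains the first $n$ coordinates. By Lemma 7(a), for each small $t>0$, inequality $(M_\varepsilon)$ applies to $(x,y_n)$ when $n$ is large. Since $\langle Ay_n,x-P_nx\rangle=0$ for $n\ge j$, letting $n\to\infty$ gives

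$$s\big(x^*(j)-j\,x(j)\big)\le\varepsilon+jt.$$

Letting $t\downarrow0$ and then $\varepsilon\downarrow0$ gives $x^*(j)=j\,x(j)$ for every $j$. Hence $x\in D$ and $x^*=Ax$, so $T=A$.
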